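# Condition-free subspace descent over the symmetric positive definite manifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subspace descent over the manifold of $n\times n$ symmetric positive definite (SPD) matrices costs $O(n)$ operations per iteration, but its known iteration bounds are proportional to the condition number $\kappa$. We show that this dependence can be removed at the same order of cost per iteration. The proposed algorithm gives up the triangularity of the factor of the iterate and spends half of its iterations on Givens rotations that leave the iterate unchanged. For sums of positive powers of $\operatorname{tr}(CX^{-1})$, $\operatorname{tr}(DX)$ and their quadratic analogues, it converges globally at a linear rate that depends only on $n$ and the exponents. With exponents in a fixed range, $O(n^2\log^2 n\,\log(f(X_0)/\epsilon))$ iterations suffice for arbitrary positive semidefinite data. A log-determinant term costs further logarithmic factors. We also prove three lower bounds. Descent in the Cholesky basis can require $\Omega(\sqrt{\kappa/n})$ iterations under every rule for directions and step-sizes. The factor $n^2$ is optimal up to logarithms. Finally, terms of the form $\operatorname{tr}(AXAX^{-1})$ rule out condition-free descent by rank-two updates.

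## 1 Introduction

The subject of this paper is the problem
$$\min_{X\in\mathbb P^n} f(X),\tag{1}$$
where $\mathbb P^n$ is the manifold of real $n\times n$ SPD matrices and $n\ge2$. Riemannian gradient descent (RGD) for (1) needs $O(n^3)$ operations per iteration. Darmwal and Rajawat (2023) reduced this to $O(n)$ for a class $\mathcal F$ of functions of $\log\det X$ and of traces that are at most quadratic in $(X,X^{-1})$. Their randomized Riemannian subspace descent (RRSD) moves along one element of a basis built from the Cholesky factor of the iterate.

RRSD takes $O(n^2\kappa\log(1/\epsilon))$ iterations, where $\kappa$ is the ratio of the smoothness constant to the strong geodesic convexity constant. Its guaranteed total cost is therefore the same as that of RGD. Since $\kappa$ inherits the ill-conditioning of the data, this cost can be arbitrarily large at fixed $n$.

We ask whether $O(n)$ iterations can be made insensitive to conditioning. Our main example is the subclass of $\mathcal F$ given by
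$$f(X)=\sum_{a=1}^m q_a(X)^{p_a}+k\log\det X,\qquad \beta\le p_a\le p,\tag{2}$$
where $0<\beta\le1\le p$, $k\in\mathbb R$, and each $q_a$ has one of the forms
$$\operatorname{tr}(A_aX),\quad \operatorname{tr}(A_aX^{-1}),\quad \operatorname{tr}(XA_aXA_a),\quad \operatorname{tr}(X^{-1}A_aX^{-1}A_a),\qquad 0\ne A_a\succeq0 .$$
This family contains the matrix square root, the geometric mean of two matrices, and Gaussian covariance estimation with a Wishart prior. Those cases can also be solved by dense eigendecompositions. It also contains problems with no such formula in general, such as scatter estimation for generalized Gaussian distributions of any shape, with or without priors and ridge penalties.

The idea is that the factor in $X=BB^{\mathsf T}$ can be rotated without moving $X$. Rotating it changes the basis along which subspace descent moves. We identify a matrix $W$ that controls the curvature of $f$, and use Jacobi rotations to drive $W$ toward diagonal form. The difficulty is that every descent step changes all of $W$, and can change its small eigenvalues by arbitrarily large factors. We prove that one rotation per descent step is nevertheless enough, however ill-conditioned $W$ is.

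We call the method rotating-frame subspace descent (RFSD). Table 1 compares it with earlier methods.

| Algorithm | Iterations per constant-factor reduction of the error bound | Cost per iteration |
|---|---|---|
| RFSD, uni-directional (this paper) | $O(n^2\log^2n)$ | $O(n)$ |
| RFSD, multi-directional (this paper) | $O(n\log^2n)$ | $O(n^2)$ |
| RRSD, uni-directional | $O(n^2\kappa)$ | $O(n)$ |
| RRSD, multi-directional | $O(n\kappa)$ | $O(n^2)$ |
| RGD (Zhang and Sra, 2016) | $O(\kappa)$ | $O(n^3)$ |
| Accelerated RGD, locally (Zhang and Sra, 2018) | $O(\sqrt\kappa)$ | $O(n^3)$ |

*Table 1: Guarantees for (2) with $k=0$ and fixed $m,\beta,p$. See Corollary 7 for $k\neq0$.*

### 1.1 Related work

Coordinate methods on manifolds were developed by Shalit and Chechik (2014) and Gutman and Ho-Nguyen (2023). We take the sparse factor updates, the non-overlapping directions and the maintenance of intermediate matrices from Darmwal and Rajawat (2023). Later work includes coordinate descent on other matrix manifolds (Han et al., 2024) and rank-one subspace descent (Darmwal and Rajawat, 2026). The guarantees in these papers depend on smoothness constants that vary with the data.

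Choosing the metric as a preconditioner is an established idea (Mishra and Sepulchre, 2016). On $\mathbb P^n$, Zhou et al. (2026) and Li et al. (2026) study how families of metrics affect the conditioning of the Hessian at the solution. Dense methods that are insensitive to conditioning are known for special objectives. Examples are contractive fixed-point iterations (Sra and Hosseini, 2015; Cohen and Peng, 2015) and the Lewis weight algorithm of Fazel et al. (2022). Diagonal preconditioning in a changing eigenbasis is used in deep learning (Vyas et al., 2024).

Combining plane rotations with hyperbolic ones is classical in eigenvalue computation (Eberlein, 1962; Veselić, 1993). The closest analysis is that of Detherage and Shah (2025), who show that uniformly random pivots factor a fixed matrix at a linear rate independent of that matrix. In our setting, the matrix being diagonalized is a nonlinear function of a moving iterate. Our potential integrates the Hadamard criterion of joint diagonalization (Pham, 2001) over shifts, and is a truncated form of the relative entropy of coherence (Baumgratz et al., 2014). Our regularity condition is in the spirit of Bach (2010) and Allen-Zhu et al. (2018).

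## 2 Notation and Background

### 2.1 Notation

The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$. For $W\succeq0$ we put $\|A\|_W=\|AW^{1/2}\|_F$. We write $w_i=W_{ii}$, $\bar W=\operatorname{diag}(w_1,\dots,w_n)$, and $W+s$ for $W+sI$. For symmetric $S$,
$$|S|=(S^2)^{1/2},\qquad \hat S=S\oplus(-S),\qquad \check S=S\oplus S .$$
We use the convention $0/0=0$. Throughout, $f^\star=\inf f$ is finite, $\Delta(X)=f(X)-f^\star$, and $\mathcal S_0=\{X:f(X)\le f(X_0)\}$. Costs count exact arithmetic operations and evaluations of scalar elementary functions.

### 2.2 Background on manifold optimization

We use the affine-invariant metric. If $X=BB^{\mathsf T}$ for any invertible $B$, the geodesics through $X$ are $\theta\mapsto Be^{\theta V}B^{\mathsf T}$ with $V$ symmetric, and their speed is $\|V\|_F$. We call $B$ a *frame* at $X$.

We write $f(X)=F(X\oplus X^{-1})$, where $F$ is a $C^3$ function of $Z=X\oplus Y$ with $X,Y\in\mathbb P^n$. Directions at $Z$ are symmetric block-diagonal matrices $H$, and $|H|_Z=\|Z^{-1/2}HZ^{-1/2}\|_2$.

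**Definition 1 (Regularity).** For $\chi\ge1$, the function $F$ is *$\chi$-regular* if, for all $Z$, all directions $H,H'$ and all directions $P\succeq0$, we have $\mathrm dF(Z)[P]\ge0$ and
$$|\mathrm d^2F(Z)[H,P]|\le\chi|H|_Z\,\mathrm dF(Z)[P],\qquad |\mathrm d^3F(Z)[H,H',P]|\le\chi^2|H|_Z|H'|_Z\,\mathrm dF(Z)[P].$$

Regularity is preserved by nonnegative linear combinations and by block-diagonal congruences of the argument. For (2), $\chi$ depends only on the exponents (Lemma 4).

**Assumption 1.** $F$ is $\chi$-regular.

For a frame $B$, let $F_B(Z)=F\big((B\oplus B^{-\mathsf T})Z(B\oplus B^{-\mathsf T})^{\mathsf T}\big)$ and define
$$\Omega=\nabla F_B(I)=W_+\oplus W_-,\qquad G=W_+-W_-,\qquad W=W_++W_- .\tag{3}$$
Since $f(Be^VB^{\mathsf T})=F_B(e^{\hat V})$, the matrix $G$ is the Riemannian gradient in the frame $B$. We call $W$ the *weight*. As $W_\pm\succeq0$, we have $-W\preceq G\preceq W$ and $|G_{ij}|\le\sqrt{w_iw_j}$. Replacing $B$ by $BQ$, with $Q$ orthogonal, replaces $G,W$ by $Q^{\mathsf T}GQ,\,Q^{\mathsf T}WQ$.

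For example, $f=\operatorname{tr}(DX)+\operatorname{tr}(CX^{-1})$ has $W_+=B^{\mathsf T}DB$ and $W_-=B^{-1}CB^{-\mathsf T}$. Its Riemannian Hessian is the form $\operatorname{tr}(WV^2)$.

**Definition 2 (Decrement).** The decrement at $X$ is
$$\delta(X)=\max_{S=S^{\mathsf T}}\ \{2\operatorname{tr}(GS)-\operatorname{tr}(WS^2)\}.$$

It does not depend on the frame. Because $-W\preceq G\preceq W$, clipping the eigenvalues of $S$ to $[-1,1]$ does not decrease the objective, so the maximum is attained. Optimality under rescaling then gives a maximizer with
$$\|S\|_2\le1,\qquad \delta=\operatorname{tr}(GS)=\operatorname{tr}(WS^2).\tag{4}$$

**Assumption 2.** For some $\sigma\in(0,1]$, $\ \delta(X)\ge\sigma\Delta(X)$ on $\mathcal S_0$.

The following estimates are proved in Appendix A. Put
$$\eta=\frac1{4\chi},\qquad \mathcal D(S,N)=\mathrm d^2F_B(I)[\hat S,\check N]+\operatorname{tr}(\Omega\hat S\check N).$$

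**Lemma 3.** *Under Assumption 1, for all symmetric $S,N$,*
$$|\mathcal D(S,N)|\le2\chi\|S\|_W\|N\|_W,\tag{5}$$
$$|\mathcal D(S,N)|\le\chi\|N\|_2\operatorname{tr}(W|S|)+\sqrt{\operatorname{tr}(W|S|)\operatorname{tr}(NWN|S|)}.\tag{6}$$
*Let $V$ be symmetric with $\|V\|_2\le\eta$, let $v=\|V\|_W$, and let $W'$ be the weight of $Be^{V/2}$. Then:*

(a) $f(Be^VB^{\mathsf T})\le f(X)+\operatorname{tr}(GV)+2\chi v^2$.

(b) $\|W'^{1/2}-W^{1/2}\|_F^2\le4\chi^2v^2$.

(c) *If $\|N\|_2\le\Lambda$ and $\|VN\|_W\le\Lambda v$, then* $\operatorname{tr}(N(W'-W))\le\mathcal D(V,N)+6\chi^2\Lambda v^2$.

By (a), the step $V=-\eta S$, with $S$ as in (4), decreases $f$ by at least $\eta\delta/2$. Finding $S$, however, means solving a dense Lyapunov equation. The next section avoids this.

## 3 The Rotating-Frame Subspace Descent Algorithm

Define
$$K_{ij}=\frac{2G_{ij}}{w_i+w_j}\in[-1,1],\qquad \bar\delta=\operatorname{tr}(\bar WK^2)=\max_{S=S^{\mathsf T}}\{2\operatorname{tr}(GS)-\operatorname{tr}(\bar WS^2)\}.$$
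Unlike $\delta$, the quantity $\bar\delta$ depends on the frame. For $\operatorname{tr}(DX)+\operatorname{tr}(CX^{-1})$, the value $-K_{ij}$ is the adaptive step of Darmwal and Rajawat (2023).

A set $\mathcal E$ of pairs $(i,j)$ with $j\le i$ is *non-overlapping* if distinct pairs share no index. We sample such sets so that every pair is included with the same probability $\pi$.

> **Algorithm (RFSD).** Start from a frame $B_0$ at $X_0$. At iteration $t$, independently draw $\mathcal E$ and a fair coin, and perform one of the following steps.
>
> *Descent step.* Set $V_{ij}=V_{ji}=-\eta K_{ij}$ for $(i,j)\in\mathcal E$, and set the other entries of $V$ to zero. Let $B_{t+1}=B_te^{V/2}$.
>
> *Rotation step.* For each $(i,j)\in\mathcal E$ with $i\neq j$, take a Givens rotation that diagonalizes the corresponding $2\times2$ principal submatrix of $W$. Let $Q$ be their product and $B_{t+1}=B_tQ$.
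>
> The iterate is $X_t=B_tB_t^{\mathsf T}$.

### 3.1 Uni-directional update

Here $\mathcal E$ is one uniformly random pair, so $\pi=2/(n(n+1))$. The matrix $e^{V/2}$ is a $2\times2$ hyperbolic rotation, or a scaling of one coordinate. Either kind of step changes at most two columns of $B_t$ and costs $O(n)$.

### 3.2 Multi-directional updates

Here we draw $\ell$ uniformly from $\{1,\dots,n\}$ and let $\mathcal E$ consist of the pairs with $i+j\equiv\ell\pmod n$. Then $\pi=1/n$, and the update costs $O(n^2)$.

In both variants, $V^2$ is diagonal and $\|V\|_2\le\eta$. With $v=\|V\|_W$, it follows that
$$\mathbb EV=-\pi\eta K,\qquad \mathbb Ev^2=\pi\eta^2\bar\delta,\qquad \operatorname{tr}(GV)=-v^2/\eta.\tag{7}$$
By Lemma 3(a), a descent step decreases $f$ by at least $v^2/(2\eta)$. Hence $f(X_t)$ never increases, and
$$\mathbb E_t\,\Delta(X_{t+1})\le\Delta(X_t)-\pi\eta\bar\delta/4,\tag{8}$$
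where $\mathbb E_t$ is expectation conditional on the past.

## 4 Rotating-Frame Subspace Descent for $\mathcal F$

Consider
$$f(X)=g(q_1,\dots,q_m)+k\log\det X.\tag{9}$$
Each $q_a$ is one of the traces in (2), or $\operatorname{tr}(A_aXA_aX^{-1})$ with $A_a\ne0$ symmetric. We obtain $F$ by writing $Y$ for $X^{-1}$. When $k<0$, we write the last term as $|k|\log\det Y$.

### 4.1 Per-iteration complexity

As in RRSD, store $M_a=B^{\mathsf T}A_aB$, $B^{-1}A_aB^{-\mathsf T}$ or $B^{-1}A_aB$, according to the type of $q_a$. Then $q_a$ equals $\operatorname{tr}M_a$ or $\|M_a\|_F^2$. Its contribution to $W_\pm$ is $\partial_ag$ times $M_a$, $2M_a^2$, $M_a^{\mathsf T}M_a$ or $M_aM_a^{\mathsf T}$. An entry of any of these costs $O(n)$.

Each selected pair changes two rows and two columns of $M_a$, so $M_a$ and $q_a$ are updated in $O(n)$ operations. A uni-directional iteration thus costs $O(mn)$ and a multi-directional one costs $O(mn^2)$, plus one evaluation of $\nabla g$. With $B_0=I$, initialization costs $O(mn^2)$.

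### 4.2 Verifying the assumptions

**Lemma 4.** *Suppose that, for $x>0$ and all $a$,*
$$\partial_ag\ge0,\qquad \sum_bx_b|\partial_{ab}g|\le\nu\,\partial_ag,\qquad \sum_{b,c}x_bx_c|\partial_{abc}g|\le\nu^2\partial_ag ,$$
*where $\nu\ge0$. Then (9) satisfies Assumption 1 with $\chi=2\nu+2$. For (2), one may take $\nu=p+2$.*

The proof is in Appendix B.

Call a function $F_0$ *$\beta$-convex* if, for every frame $B$ and symmetric $S$,
$$(F_0)_B(e^{\hat S})\ge (F_0)_B(I)+\beta^{-1}\operatorname{tr}\big(\Omega_0(e^{\beta\hat S}-I)\big),\qquad \Omega_0=\nabla (F_0)_B(I)\succeq0.\tag{10}$$
This property is preserved by sums and by decreasing $\beta$. Every convex function that is nondecreasing in the semidefinite order is $1$-convex.

The sum in (2) is $\beta$-convex. Each of its terms is a power $u^e$ with $e\ge\beta$, where $u$ is a linear trace or the square root of a quadratic one. In both cases $u$ is convex, nondecreasing and homogeneous of degree one. If $e\ge1$, then $u^e$ is convex. If $e<1$, put $\Omega_u=\nabla u_B(I)$, so that $\operatorname{tr}\Omega_u=u_B(I)$. Convexity and Jensen's inequality give
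$$u_B(\exp\hat S)^e\ge\big(\operatorname{tr}(\Omega_u\exp\hat S)\big)^e\ge(\operatorname{tr}\Omega_u)^{e-1}\operatorname{tr}\big(\Omega_u\exp(e\hat S)\big),$$
which is (10) with parameter $e$.

**Lemma 5.** *Let $f(X)=F_0(X\oplus X^{-1})+k\log\det X$, where $F_0$ is $\beta$-convex. Assumption 2 holds with:*

(a) $\sigma=\beta$, *if $k=0$;*

(b) $\sigma=\beta/(9(1+\beta R))$, *if a minimizer $X_\star$ satisfies $e^{-R}X_\star\preceq X\preceq e^RX_\star$ for all $X\in\mathcal S_0$;*

(c) $\sigma=\beta/9$, *if $\Delta(X_0)\le|k|$.*

*Proof.* Given $X\in\mathcal S_0$ and $X'\in\mathbb P^n$, choose a frame at $X$ with $X'=B\operatorname{diag}(e^{s_i})B^{\mathsf T}$. Let $a_i,b_i$ be the diagonal entries of the two blocks of $\Omega_0$. Then $G_{ii}=a_i-b_i+k$ and $w_i=a_i+b_i+|k|$. Restricting Definition 2 to diagonal $S$ gives $\delta\ge\sum_iG_{ii}^2/w_i$. With $z_i=\beta s_i$, (10) gives
$$\beta\big(f(X)-f(X')\big)\le\sum_i\psi_i,\qquad \psi_i=a_i(1-e^{z_i})+b_i(1-e^{-z_i})-kz_i .$$
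We have $\psi_i\le|G_{ii}z_i|-(a_i+b_i)(e^{-|z_i|}-1+|z_i|)$. For $0\le y\le1$,
$$\sup_{z\ge0}\{yz-(e^{-z}-1+z)\}=y+(1-y)\log(1-y)\le y^2 .$$
Therefore $\psi_i\le G_{ii}^2/(a_i+b_i)$ whenever $|G_{ii}|\le a_i+b_i$. This always holds when $k=0$, and taking the supremum over $X'$ proves (a).

For $k\ne0$, call $i$ *good* if $|G_{ii}|\le w_i/3$. Since $w_i\le2(a_i+b_i)+|G_{ii}|$, a good index has $a_i+b_i\ge w_i/3$, and so $\psi_i\le3G_{ii}^2/w_i$. Any other index has $|k|\le w_i\le9G_{ii}^2/w_i$. With $X'=X_\star$, it also has $\psi_i\le(1+\beta R)w_i$. This proves (b).

For (c), either all indices are good and $\beta(f(X)-f(X'))\le3\delta$, or some index is not good and $\Delta(X)\le|k|\le9\delta$. ∎

## 5 Convergence analysis

Let $E_0=\Delta(X_0)+\operatorname{tr}W_0$, where $W_0$ is the weight of $B_0$.

**Theorem 6.** *Under Assumptions 1 and 2, and from any initial frame, RFSD satisfies*
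$$\mathbb E\,f(X_t)-f^\star\le 0.9^{\lfloor t/T_0\rfloor}E_0\quad\text{for all }t\ge0,\qquad T_0=O\!\left(\frac{\chi}{\pi\sigma}\log^2\frac{n\chi}{\sigma}\right),$$
*with an absolute implied constant.*

**Corollary 7.** *For (2) with $k=0$, uni-directional RFSD reaches expected accuracy $\epsilon\le f(X_0)$ in*
$$O\!\left(n^2\,\frac p\beta\,\log^2\frac{np}\beta\,\log\frac{3pf(X_0)}\epsilon\right)$$
*iterations. For $k\ne0$ and fixed $\beta,p$, with $R$ as in Lemma 5(b) and $\epsilon\le E_0/2$, it needs*
$$O\big(n^2(1+R)\log^2(n(1+R))\log(E_0/\epsilon)\big)$$
*iterations. Once $\Delta(X_t)\le|k|$, the rate no longer depends on $R$. The multi-directional bounds are smaller by a factor of order $n$.*

*Proof.* Combine Theorem 6 with Lemmas 4 and 5. For $k=0$, Euler's identity gives $\operatorname{tr}W_0\le2pf(X_0)$, so $E_0\le3pf(X_0)$. ∎

The case $k=0$ requires neither strong convexity nor the existence of a minimizer.

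For $k\ne0$, the radius $R$ can always be made logarithmic. Suppose $X_0=I$ and $\|\log X_\star\|_2\le R_0$. Add $\epsilon'\operatorname{tr}(X+X^{-1})$ to $f$, with $\epsilon'=\epsilon e^{-R_0}/(4n)$. The function stays in (2), and its minimum rises by at most $\epsilon/2$. On the new sublevel set, $\operatorname{tr}(X+X^{-1})\le2n+\Delta(I)/\epsilon'$. Hence $R=O(R_0+\log(n+n\Delta(I)/\epsilon))$.

The rest of this section proves Theorem 6.

### 5.1 A measure of misalignment

Let $O=W-\bar W$. For $s>0$ define
$$\mathcal H_s=\log\frac{\det(\bar W+s)}{\det(W+s)},\qquad J_s=\sum_{i\ne j}\frac{O_{ij}^2}{(w_i+s)(w_j+s)}.$$
The matrix $C_s=(\bar W+s)^{-1/2}(W+s)(\bar W+s)^{-1/2}$ has trace $n$. Thus
$$\mathcal H_s=\operatorname{tr}h(C_s)\ge0,\qquad h(x)=x-1-\log x .$$
Also, $\mathcal H_s$ is nonincreasing in $s$, because $[(W+s)^{-1}]_{ii}\ge(w_i+s)^{-1}$.

Fix $0<\tau\le\rho/2$ and $\Lambda\ge2+\log(\rho/\tau)$. These parameters appear only in the analysis. With $\omega(s)=\min\{1,\sqrt{\rho/s}\}$, put
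$$\Psi=\int_\tau^\infty\omega(s)\mathcal H_s\,ds,\qquad J=\int_\tau^\infty\omega(s)J_s\,ds .$$

**Lemma 8.** *We have $\Psi\le2J$. A rotation step decreases $\Psi$ by at least $\pi J/2$ in expectation.*

*Proof.* Let $A_a=a\bar W+(1-a)W+s$ for $0<a\le1$. The derivative of $\log\det$ at $\bar W+s$ in the direction $O$ vanishes, so Taylor's formula gives
$$\mathcal H_s=\int_0^1a\operatorname{tr}(A_a^{-1}OA_a^{-1}O)\,da .$$
Since $A_a\succeq a(\bar W+s/a)$, we get $\mathcal H_s\le\int_0^1J_{s/a}\,da/a=\int_s^\infty J_u\,du/u$. Exchanging the order of integration and using $\int_0^u\omega\le2u\,\omega(u)$ gives $\Psi\le2J$.

A rotation at $(i,j)$ preserves the spectrum of $W$ and the other diagonal entries. It replaces $(w_i+s)(w_j+s)$ by $(w_i+s)(w_j+s)-O_{ij}^2$. Hence it lowers $\mathcal H_s$ by at least $O_{ij}^2/((w_i+s)(w_j+s))$. These decreases add over non-overlapping pairs. ∎

The next lemma shows that $\Psi$ pays for the part of the decrement that the current frame misses.

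**Lemma 9.** *If $\Psi\le\rho/32$, then*
$$\tfrac12(\bar W+\rho)\preceq W+\rho\preceq\tfrac32(\bar W+\rho),\tag{11}$$
$$\delta\le2\bar\delta+16\Psi+n\tau.\tag{12}$$

*Proof.* Monotonicity gives $\mathcal H_\rho\le\Psi/(\rho-\tau)\le1/16$. Both $h(1/2)$ and $h(3/2)$ exceed $1/16$, so (11) follows.

Let $x_1\ge x_2\ge\cdots$ be the positive eigenvalues of $\bar W-2W$. By (11), they are at most $\rho$. For a unit vector $z$ in the span of the first $a$ eigenvectors, $y=z^{\mathsf T}\bar Wz$ satisfies $y\ge x_a$ and $z^{\mathsf T}Wz\le y/2$. Therefore
$$\frac{z^{\mathsf T}(W+s)z}{z^{\mathsf T}(\bar W+s)z}\le1-\frac{x_a}{2(x_a+s)} .$$
By the Courant–Fischer theorem, the right side bounds the $a$-th smallest eigenvalue of $C_s$. Using $h(1-u)\ge u^2/2$ for $0\le u<1$,
$$\Psi\ge\frac18\sum_a\int_\tau^\rho\frac{x_a^2\,ds}{(x_a+s)^2}=\frac18\sum_a\frac{x_a^2(\rho-\tau)}{(x_a+\tau)(x_a+\rho)}\ge\frac1{32}\sum_a(x_a-\tau).$$
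For $S$ as in (4), this yields $\operatorname{tr}(\bar WS^2)\le2\delta+\sum_ax_a\le2\delta+32\Psi+n\tau$. Testing the maximum that defines $\bar\delta$ at $S/2$ gives $\bar\delta\ge\delta/2-8\Psi-n\tau/4$. ∎

### 5.2 Effect of a descent step on the frame

The following lemma is the main step. It bounds the misalignment caused by descent in terms of the progress made by the two kinds of step, with no reference to the spectrum of $W$.

**Lemma 10.** *Suppose $\Psi\le\rho/32$, and let $\tilde\delta=\bar\delta+n^2\tau$. The value $\Psi'$ after a descent step satisfies*
$$\mathbb E\Psi'\le\Psi+\pi\big(J/4+150\Lambda^2\tilde\delta\big).$$

*Proof.* **Step 1: the gradient of $\Psi$.** We have $\Psi=\operatorname{tr}\phi(\bar W)-\operatorname{tr}\phi(W)$, where
$$\phi(x)=\int_\tau^\infty\omega(s)\log(1+x/s)\,ds .$$
On $[0,\infty)$ this function is concave, with $0\le\phi'\le\Lambda$ and $-x\phi''(x)\le1$. Let
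$$b(y,x)=\phi(x)+\phi'(x)(y-x)-\phi(y)\ge0 .$$
The function $z\mapsto b(z^2,x)$ is nonnegative on $\mathbb R$, vanishes at $\sqrt x$, and has second derivative at most $2\Lambda+4\le4\Lambda$. In particular, its squared derivative is at most $8\Lambda$ times its value. Consequently
$$b(y,x)\le2\Lambda(\sqrt y-\sqrt x)^2,\qquad y\big(\phi'(x)-\phi'(y)\big)^2\le2\Lambda\,b(y,x).\tag{13}$$

Let $N=\phi'(\bar W)-\phi'(W)$, and let $(\lambda_a,u_a)$ be the eigenpairs of $W$. Writing $u_{ai}$ for the $i$-th entry of $u_a$,
$$(NWN)_{ii}=\sum_au_{ai}^2\lambda_a\big(\phi'(w_i)-\phi'(\lambda_a)\big)^2,\qquad \Psi=\sum_{a,i}u_{ai}^2\,b(\lambda_a,w_i).$$
Hence
$$\|N\|_2\le\Lambda,\qquad (NWN)_{ii}\le\Lambda^2w_i,\qquad \|N\|_W^2\le2\Lambda\Psi.\tag{14}$$

**Step 2: linearization.** Let $(\lambda'_c,u'_c)$ be the eigenpairs of $W'$. Applying concavity to $\operatorname{tr}\phi(\bar W')$ and then (13),
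$$\begin{aligned}\Psi'-\Psi&\le\operatorname{tr}(N(W'-W))+\sum_{a,c}(u_a^{\mathsf T}u'_c)^2\,b(\lambda'_c,\lambda_a)\\&\le\operatorname{tr}(N(W'-W))+2\Lambda\|W'^{1/2}-W^{1/2}\|_F^2 .\end{aligned}$$
Because $V^2$ is diagonal, (14) gives $\|VN\|_W^2=\sum_i(V^2)_{ii}(NWN)_{ii}\le\Lambda^2v^2$. Lemma 3(b) and (c) now give $\Psi'-\Psi\le\mathcal D(V,N)+14\chi^2\Lambda v^2$. By (7),
$$\mathbb E\Psi'-\Psi\le\pi\big(\eta|\mathcal D(K,N)|+\Lambda\bar\delta\big).\tag{15}$$

**Step 3: truncating $K$.** We cannot apply (5) directly, because $\|K\|_W^2$ can be as large as $n\bar\delta$. Split $K=K_0+K_1$ spectrally, with $K_0$ carrying the eigenvalues in $[-1,1]$. Then $T=K_0^2+|K_1|$ satisfies $0\preceq T\preceq K^2$ and $T^2\preceq K^2$. We claim that, for every diagonal $\Gamma$ with $0\preceq\Gamma\preceq I$,
$$\operatorname{tr}(\Gamma W\Gamma T)\le\zeta:=2\tilde\delta+\sqrt{8J\tilde\delta}.\tag{16}$$

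Let $O^\flat$ keep the entries of $O$ with $\min(w_i,w_j)<\rho$ and be zero elsewhere. Then $W-O^\flat$ consists of the principal block of $W$ on $\{i:w_i\ge\rho\}$ and the remaining diagonal entries. By (11), $W-O^\flat\preceq2\bar W$. Its contribution to (16) is therefore at most $2\operatorname{tr}(\bar WK^2)=2\bar\delta$.

If $w_j\le w_i$ and $w_j<\rho$, then
$$\int_\tau^\rho\frac{ds}{(w_i+s)(w_j+s)}\ge\frac{w_j+\tau}{w_i+\tau}\int_\tau^\rho\frac{ds}{(w_j+s)^2}=\frac{\rho-\tau}{(w_i+\tau)(w_j+\rho)}\ge\frac1{4(w_i+\tau)} .$$
Thus $\sum_{i,j}(O^\flat_{ij})^2/(w_i+w_j+2\tau)\le4J$. Since $\operatorname{tr}K^2\le n^2$, we also have
$$\sum_{i,j}(w_i+w_j+2\tau)T_{ij}^2=2\operatorname{tr}\big((\bar W+\tau)T^2\big)\le2\tilde\delta .$$
By Cauchy–Schwarz, $O^\flat$ contributes at most $\sqrt{8J\tilde\delta}$. This proves (16).

**Step 4: the first-order term.** Use (16) with $\Gamma=I$ and with $\Gamma=\phi'(\bar W)/\Lambda$. Together with $\phi'(W)W\phi'(W)\preceq\Lambda^2W$ and the triangle inequality, this gives
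$$\operatorname{tr}(WT)\le\zeta,\qquad \operatorname{tr}(NWNT)\le4\Lambda^2\zeta .$$
Apply (5) and (14) to $K_0$, and (6) to $K_1$, to obtain
$$|\mathcal D(K,N)|\le2\chi\sqrt{2\Lambda\Psi\zeta}+3\chi\Lambda\zeta .$$
Now use $\Psi\le2J$, and use $\sqrt{xy}\le x/8+2y$ twice:
$$\eta|\mathcal D(K,N)|\le\sqrt{\Lambda\zeta J}+\tfrac34\Lambda\zeta\le\frac J8+3\Lambda\zeta\le\frac J4+(6\Lambda+144\Lambda^2)\tilde\delta .$$
Substituting in (15), with $\Lambda\ge2$, completes the proof. ∎

### 5.3 Proof of Theorem 6

**A potential at each scale.** Let $\Lambda=C_0\log(n\chi/\sigma)$, and for a scale $r>0$ set
$$\gamma=\frac{\eta}{600\Lambda^2},\qquad \alpha=\frac{\pi\gamma\sigma}{300},\qquad \tau=\frac{\gamma\sigma r}{10^5n^2},\qquad \rho=\frac{32\cdot10^4\,r}{\gamma}.$$
The ratio $\rho/\tau$ is an absolute constant times $n^2\chi^2\Lambda^4/\sigma$. So $\Lambda\ge2+\log(\rho/\tau)$ holds for all $r$ when the absolute constant $C_0$ is large enough. Write $\Psi_r$ for the resulting $\Psi$, and let
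$$\Phi_r=\Delta+\gamma\Psi_r .$$

Suppose $\Phi_r(B_t)\le10^4r$, so that $\Psi_r\le\rho/32$. Averaging Lemmas 8 and 10 over the coin gives
$$\mathbb E_t\Psi_r(B_{t+1})\le\Psi_r-\pi J/8+75\pi\Lambda^2\tilde\delta\le\Psi_r-\pi\Psi_r/16+75\pi\Lambda^2\tilde\delta .$$
Combining this with (8),
$$\mathbb E_t\Phi_r(B_{t+1})\le\Phi_r-\pi\left(\frac{\eta\bar\delta}8+\frac{\gamma\Psi_r}{16}\right)+\frac{\pi\eta n^2\tau}8 .$$
Assumption 2 and (12) give $\sigma\Phi_r\le2\bar\delta+17\Psi_r+n\tau$. Therefore
$$\mathbb E_t\Phi_r(B_{t+1})\le(1-\alpha)\Phi_r+\frac{\pi\eta n^2\tau}4\le(1-\alpha)\Phi_r+10^{-3}\alpha r.\tag{17}$$

**Changing the scale.** For every frame and every $\lambda\ge1$,
$$\Phi_{\lambda r}\le\sqrt\lambda\,\Phi_r,\qquad \Phi_{r/2}\le\tfrac32\Phi_r+r/8.\tag{18}$$
The first inequality holds because the range of integration shrinks and $\omega$ grows by a factor of at most $\sqrt\lambda$. For the second, $\omega$ decreases and the range gains the interval $[\tau/2,\tau]$. Its contribution to $\Psi$ is at most
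$$\tfrac\tau2\mathcal H_{\tau/2}\le\tfrac\tau2(\mathcal H_{2\tau}+n\log4)\le\tfrac12\Psi_r+n\tau .$$

Call $r$ *admissible* for a frame if $\Phi_r\le r$. We may assume $E_0>0$. Since $0\le\phi(x)\le\Lambda x$ and $\gamma\Lambda\le1$, the scale $r_0=E_0$ is admissible for $B_0$.

**Epochs.** An epoch starts at a frame with an admissible scale $r$. It ends after $T_0=\lceil6/\alpha\rceil$ iterations, or earlier if $\Phi_r$ exceeds $10^4r$. Let $y$ be the final value of $\Phi_r/r$. All expectations in this paragraph are conditional on the start of the epoch. Summing (17) up to the stopping time gives
$$\mathbb Ey\le1+10^{-3}\alpha T_0\le2 .$$
Iterating (17) on the event that the threshold has not been crossed gives
$$\mathbb E\big[y\,\mathbf 1_{y\le10^4}\big]\le e^{-6}+10^{-3}\le0.004 .$$
Set $r'=r/2$ if $y\le1/4$, and $r'=r\max(1,y^2)$ otherwise. By (18), $r'$ is admissible at the end of the epoch, and we start the next epoch with it. We have $\max(1,\sqrt y)\le4y$ for $y>1/4$, and $\sqrt y\le y/100$ for $y>10^4$. Hence
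$$\mathbb E(r'/r)^{1/4}\le2^{-1/4}+4(0.004)+2/100<0.9 .$$

**Conclusion.** The scale $r_j$ after $j$ epochs satisfies $\mathbb Er_j^{1/4}\le0.9^jE_0^{1/4}$. By time $t$, at least $j=\lfloor t/T_0\rfloor$ epochs have ended. As $f$ never increases,
$$\Delta(X_t)\le\min(E_0,r_j)\le E_0^{3/4}r_j^{1/4}.$$
Taking expectations proves the theorem, since $T_0=O(\chi\Lambda^2/(\pi\sigma))$. ∎

## 6 Lower bounds

### 6.1 The Cholesky basis is not sufficient

The first result covers the uni-directional and multi-directional methods of Darmwal and Rajawat (2023), randomized or greedy, with any step-sizes that keep the iterates in $\mathcal S_0$.

**Theorem 11.** *For every $M\ge4$ there is a function $f(X)=\operatorname{tr}(CX^{-1})+\operatorname{tr}(DX)$ with $X_0=I$, $\Delta(X_0)=1$ and $\kappa\le25M$ on $\mathcal S_0$, for which the following holds. Let $X_{t+1}=B_te^{V_t}B_t^{\mathsf T}\in\mathcal S_0$, where $B_t$ is the Cholesky factor of $X_t$ and $V_t$ is symmetric and supported on non-overlapping pairs. Then $\Delta(X_t)\le1/2$ requires $t\ge\sqrt{M/n}/70$.*

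*Proof.* Let $u=(1,\dots,1)^{\mathsf T}/\sqrt n$ and $P=I-uu^{\mathsf T}$. Take $C=MP+4uu^{\mathsf T}$ and $D=MP+uu^{\mathsf T}$. Then $X_\star=P+2uu^{\mathsf T}$ and $\Delta(I)=1$. For $X=X_\star^{1/2}e^SX_\star^{1/2}$,
$$\Delta(X)=\operatorname{tr}\big((MP+2uu^{\mathsf T})(e^S+e^{-S}-2I)\big)\ge2\|S\|_F^2.\tag{19}$$
So $\mathcal S_0$ lies within distance $1/\sqrt2$ of $X_\star$. It follows that $\|V_t\|_F\le\sqrt2$ and that $I/5\preceq X\preceq5I$ on $\mathcal S_0$. Hence $\frac25I\preceq W\preceq10MI$ there, and $\kappa\le25M$.

A vector $z$ with a zero coordinate satisfies $\|Pz\|_2^2\ge\|z\|_2^2/n$. For lower triangular $B$, this applies to $Be_i$ with $i\ge2$ and to $B^{-\mathsf T}e_1$. Thus $w_i\ge M/(5n)$ for every $i$. Since $V_t^2$ is diagonal, the second derivative of $f$ along the step is at least
$$e^{-\sqrt2}\operatorname{tr}(WV_t^2)\ge M\|V_t\|_F^2/(21n).$$
Both endpoints have $\Delta\le1$ and the midpoint has $\Delta\ge0$, so this lower bound is at most $8$. Therefore $\|V_t\|_F\le13\sqrt{n/M}$.

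The initial distance to $X_\star$ is $\log2$. By (19) it must fall to $1/2$, and $(\log2-1/2)/13>1/70$. ∎

On the same instances, uni-directional RFSD needs only $O(n^2\log^2n\,\log(nM))$ iterations. The separation is exponential in the dependence on conditioning.

### 6.2 The dependence on the dimension

**Theorem 12.** *Let $d=n(n-1)/2$. There are $2^d$ functions $\operatorname{tr}(AX^{-1})+\operatorname{tr}(A^{-1}X)$, with $\frac12I\preceq A\preceq\frac32I$, that have the following property. Start from $B_0=I$, and let each step replace two columns of the frame by arbitrary linear combinations of those columns. If $t\le d/(10\log_2(2ed))$, then $\Delta(X_t)\le1/(20n^2)$ is reachable for at most $2^{d/2}$ of these functions.*

*Proof.* Take $A=I+\Sigma/(2n)$, where $\Sigma$ is symmetric with zero diagonal and off-diagonal entries $\pm1$. If $\mu_i$ are the eigenvalues of $A^{-1}X$, then $\Delta(X)=\sum_i(\mu_i-1)^2/\mu_i$. The stated accuracy forces $\mu_i\le2$, and hence
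$$\|X-A\|_2\le\tfrac32\sqrt{2\Delta(X)}<\frac1{2n}.$$
So the off-diagonal signs of $X$ are those of $\Sigma$.

Fix one of the $d^t$ sequences of pairs. The $d$ off-diagonal entries of $X_t$ are polynomials of degree at most $2t$ in $4t$ parameters. Warren (1968) proved that $d$ real polynomials of degree at most $D$ in $\ell\le d$ variables have at most $(4eDd/\ell)^\ell$ sign patterns without zeros. At most $d^t(2ed)^{4t}\le2^{d/2}$ patterns are therefore reachable. ∎

RFSD reaches this accuracy in expectation in $O(n^2\log^3n)$ iterations, which is optimal within a factor $O(\log^4n)$.

### 6.3 The restriction on the function class

The traces $\operatorname{tr}(AXAX^{-1})$ satisfy Assumption 1 but are absent from (2). This exclusion is necessary, whatever frames are used.

**Theorem 13.** *Fix $n\ge3$ and $X_0=I$. Let $A_1=\operatorname{diag}(1,\dots,n)$, let $A_2$ be the all-ones matrix, and for $M\ge1$ let*
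$$f(X)=\operatorname{tr}(X+4X^{-1})+M\sum_{a=1}^2\operatorname{tr}(A_aXA_aX^{-1}).$$
*Any sequence in $\mathcal S_0$ with $\operatorname{rank}(X_{t+1}-X_t)\le2$ needs at least $c_n\sqrt M$ steps to halve $\Delta(X_0)$, where $c_n>0$ depends only on $n$.*

*Proof.* Computing in an eigenbasis of $X$ gives
$$\operatorname{tr}(AXAX^{-1})-\operatorname{tr}A^2=\tfrac12\|X^{-1/2}(AX-XA)X^{-1/2}\|_F^2 .$$
Thus $X_\star=2I$ and $\Delta(I)=n$. On $\mathcal S_0$ we have $X\preceq5nI$, and so $\sum_a\|A_aX-XA_a\|_F^2\le50n^3/M$. Only multiples of $I$ commute with both $A_1$ and $A_2$. Hence, with $x=\operatorname{tr}X/n$, we have $\|X-xI\|_2\le C_n/\sqrt M$ for a constant $C_n$.

The difference $X_{t+1}-X_t$ has a nonzero null vector, so $|x_{t+1}-x_t|\le2C_n/\sqrt M$. Finally, $\Delta(X)\ge n(x+4/x-4)$. Halving the gap therefore requires moving $x$ from $1$ to above $1.2$. ∎

## 7 Conclusion and future work

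For the family (2), the polynomial dependence of subspace descent on the condition number comes from keeping the factor triangular. Allowing the factor to rotate preserves the $O(n)$ cost per iteration. Without a log-determinant term, the resulting linear rate is independent of the data. With one, the dependence is polylogarithmic. Theorems 11–13 show that Cholesky-basis descent cannot achieve this, that the dependence on $n$ is nearly optimal, and that the result does not extend to all geodesically convex members of $\mathcal F$.

The analysis assumes exact arithmetic, its constants are large and unoptimized, and no numerical tests are reported here. Theorem 6 also applies to Student-$t$ and Tyler likelihoods whenever Assumption 2 holds, but we do not bound $\sigma$ for them. It remains open whether the factor $\log^2n$ can be removed, and whether cyclic or greedy selection admits a similar guarantee.

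## Appendix A. Proof of Lemma 3

**A bilinear estimate.** Let $\mathfrak b$ be a symmetric bilinear form on directions, with $|\mathfrak b(H,P)|\le c\|H\|_2\operatorname{tr}(\Omega P)$ for $P\succeq0$. We claim that
$$|\mathfrak b(H,H')|\le c\|H\|_\Omega\|H'\|_\Omega.\tag{20}$$
Replacing $\Omega$ by $\Omega+\varepsilon$ and passing to the limit, we may assume $\Omega\succ0$. Represent $\mathfrak b$ by a self-adjoint operator $\mathcal T$ for the inner product $\langle H,H'\rangle=\operatorname{tr}(\Omega^{1/2}H\Omega^{1/2}H')$.

Take $P=\Omega^{-1/2}zz^{\mathsf T}\Omega^{-1/2}$, where $z$ is a unit vector supported in one block. The hypothesis becomes $|z^{\mathsf T}(\mathcal TH)z|\le c\|H\|_2$, so $\|\mathcal TH\|_2\le c\|H\|_2$. All eigenvalues of $\mathcal T$ thus lie in $[-c,c]$. Since $\langle H,H\rangle\le\operatorname{tr}(\Omega H^2)$, (20) follows.

The estimate applies to $\mathrm d^2F_B(I)$ with $c=\chi$, and to $\mathrm d^3F_B(I)[\check N,\cdot,\cdot]$ with $c=\chi^2\|N\|_2$.

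**Proof of (5) and (6).** We have $\|\hat S\|_\Omega=\|\check S\|_\Omega=\|S\|_W$. So (5) follows from (20) and Cauchy–Schwarz. For (6), apply regularity to the positive and negative parts of $\hat S$ in the first term of $\mathcal D$. For the second term, use
$$|\operatorname{tr}(\Omega\hat S\check N)|\le\big\||\hat S|^{1/2}\Omega^{1/2}\big\|_F\,\big\||\hat S|^{1/2}\check N\Omega^{1/2}\big\|_F .$$

**Norms along the step.** For $\theta\in[0,1]$ let $B_\theta=Be^{\theta V/2}$. A subscript $\theta$ refers to this frame, and $\|\cdot\|_\theta=\|\cdot\|_{W_\theta}$. For $P\succeq0$, regularity gives
$$\Big|\tfrac{d}{d\theta}\mathrm dF_B(e^{\theta\hat V})[P]\Big|\le\tfrac14\,\mathrm dF_B(e^{\theta\hat V})[P].$$
By Grönwall's inequality, $\Omega_\theta\preceq e^{1/4}e^{\theta\hat V/2}\Omega e^{\theta\hat V/2}$. Since $|e^{x/2}-1|\le|x|$ for $|x|\le1$, we obtain, for any $n\times n$ matrix $A$,
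$$\|V\|_\theta^2\le e^{1/2}v^2\le2v^2,\qquad \|A\|_\theta\le e^{1/8}\big(\|A\|_W+\|A\|_2\,v\big).\tag{21}$$
Below, derivatives of $F$ mean derivatives of $F_{B_\theta}$ at $I$.

**(a)** The second derivative of $f(Be^{\theta V}B^{\mathsf T})$ is
$$\mathrm d^2F[\hat V,\hat V]+\mathrm dF[\hat V^2]\le(\chi+1)\|V\|_\theta^2\le4\chi v^2 .$$
Taylor's formula gives (a).

**(b)** For a fixed symmetric $N$, let $\ell(\theta)=\operatorname{tr}(NW_\theta)$. Then
$$\ell(\theta+s)=\mathrm dF_{B_\theta}(e^{s\hat V})\big[e^{s\hat V/2}\check Ne^{s\hat V/2}\big],\tag{22}$$
so $\operatorname{tr}(N\dot W_\theta)=\mathcal D_\theta(V,N)$.

Work in an eigenbasis of $W_\theta+\varepsilon$, with eigenvalues $\lambda_a$. Put $u=\sum_{a,c}(\dot W_\theta)_{ac}^2/(\lambda_a+\lambda_c)$, and choose $N_{ac}=(\dot W_\theta)_{ac}/(\lambda_a+\lambda_c)$. By (5), $u\le2\chi\|V\|_\theta\sqrt{u/2}$, so $u\le4\chi^2v^2$. Therefore
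$$\Big\|\tfrac d{d\theta}(W_\theta+\varepsilon)^{1/2}\Big\|_F^2=\sum_{a,c}\frac{(\dot W_\theta)_{ac}^2}{(\sqrt{\lambda_a}+\sqrt{\lambda_c})^2}\le4\chi^2v^2 .$$
Integrating over $\theta$ and letting $\varepsilon\to0$ gives (b).

**(c)** Let $U=(VN+NV)/2$. Differentiating (22) twice gives
$$\ell''(\theta)=\mathrm d^3F[\check N,\hat V,\hat V]+\mathrm d^2F[\check N,\hat V^2]+2\,\mathrm d^2F[\hat V,\hat U]+\operatorname{tr}(\Omega_\theta\hat V\hat U).$$
By (21), $\|NV\|_\theta\le\sqrt2\Lambda v$ and $\|VN\|_\theta\le e^{1/8}(1+\eta)\Lambda v$. Hence $\|U\|_\theta\le\frac32\Lambda v$. Using (20) and regularity,
$$|\ell''(\theta)|\le(\chi^2+\chi)\Lambda\|V\|_\theta^2+(2\chi+1)\|V\|_\theta\|U\|_\theta\le11\chi^2\Lambda v^2 .$$
Taylor's formula gives (c). ∎

## Appendix B. Proof of Lemma 4

Each quadratic trace has the form $q(Z)=\mathfrak b(Z,Z)$, where $\mathfrak b$ is symmetric, bilinear, and nonnegative on pairs of positive semidefinite directions. Since $|H|_ZZ\pm H\succeq0$, for $P\succeq0$ we have $\mathrm dq[P]\ge0$ and
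$$|\mathrm dq[H]|\le2|H|_Z\,q,\qquad |\mathrm d^2q[H,P]|\le|H|_Z\,\mathrm dq[P],\qquad |\mathrm d^2q[H,H']|\le2|H|_Z|H'|_Z\,q .$$
The same bounds hold for the linear traces, and all third derivatives vanish.

Let $F_0=g(q_1,\dots,q_m)$ and normalize $|H|_Z=|H'|_Z=1$. The chain rule gives
$$|\mathrm d^2F_0[H,P]|\le\sum_a\Big(\partial_ag+2\sum_bq_b|\partial_{ab}g|\Big)\mathrm dq_a[P]\le(1+2\nu)\,\mathrm dF_0[P],$$
$$|\mathrm d^3F_0[H,H',P]|\le\sum_a\Big(6\sum_bq_b|\partial_{ab}g|+4\sum_{b,c}q_bq_c|\partial_{abc}g|\Big)\mathrm dq_a[P]\le(6\nu+4\nu^2)\,\mathrm dF_0[P].$$
So $F_0$ is $(2\nu+2)$-regular.

At the identity, the first three derivatives of $\log\det$ are $\operatorname{tr}P$, $-\operatorname{tr}(HP)$ and $\operatorname{tr}((HH'+H'H)P)$. By congruence, $\log\det X$ and $\log\det Y$ are $2$-regular, and the first claim follows by addition.

For (2), the conditions on $g$ read $|p_a-1|\le\nu$ and $|p_a-1||p_a-2|\le\nu^2$. Both hold with $\nu=p+2$. ∎
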